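# The Price of Weak Optimization in Quantum Models of Stochastic Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stochastic process need not have a quantum model that minimizes every Rényi memory. We ask whether it at least has one that comes close, and show that this can fail by an exponential margin. There are Markov chains that can be generated exactly with $n$ qubits, and also with vanishing memory entropy, for which every hidden quantum Markov model with entropy below $n/5$ needs $2^{n/7}$ qubits. A similar conflict occurs between any two Rényi orders $\alpha<\beta$ with $\alpha<1$ and $\beta>1/2$. For dimension against entropy, exponential is the worst case: a Markov chain with an $n$-qubit model has a $2^{O(n)}$-qubit model within one bit of the least entropy. When the two efficient models must have a single Kraus operator per symbol, we obtain the dimension–entropy conflict with $n/\log n$ in place of $n$ in the lower bounds.

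## I. Introduction

A device that generates a correlated sequence must carry memory from one symbol to the next. There is more than one way to count that memory. Its dimension fixes the hardware needed to run one copy of the device, while its entropy fixes the storage per copy when many are run together.

Among finite classical predictive models, the choice of measure does not affect the design. Loomis and Crutchfield [1] showed that the stationary distribution of the $\epsilon$-machine majorizes that of every competitor, so it minimizes all Rényi memories at once. They called this *strong* minimality. Quantum models, such as the $q$-machine [2, 3], can use less memory, but Ref. [1] showed that they may admit only *weak* optima, which depend on the measure. In its example, one model uses one qubit and one bit of entropy. Another uses $\log_2 3$ qubits and about $0.61$ bit. Liu et al. [4] found the same ambiguity in further three-state chains. More recently, Sundar et al. [5] studied the least entropy over all hidden quantum Markov models and computed it for several families.

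In the known examples of ambiguity, choosing the wrong model costs a fraction of a bit. That leaves room for an approximate form of strong minimality. Perhaps every process has a compromise model that is close to optimal in every measure.

Here, we show that such a model need not exist. We construct Markov chains for which approaching the least entropy takes exponentially more qubits than generating the chain does (Theorem 1). The lower bound holds for all finite-dimensional generators, including mixed-state and nonunifilar ones. We then show that, for Markov chains, exponentially many qubits always suffice (Theorem 2). Finally, we exhibit a nearly exponential conflict within the pure-state class of Ref. [1] (Theorem 3).

Several tools are borrowed. For a Markov chain, the least dimension is a positive semidefinite rank [6], and the least entropy is an entanglement of purification [7]. Those works optimize one quantity at a time. Our lower bound adapts Razborov's idea of testing a matrix against a family of distributions [8]. The matching constructions are polynomial versions of quantum search, which has been used before for communication protocols [9] and for positive semidefinite factorizations [10].

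## II. Generators and amplitudes

Throughout, $\log$ is base 2, alphabets are finite, and generation is exact.

**Definition 1 (Generator).** A *generator*, or hidden quantum Markov model [11], consists of completely positive maps $\{\mathcal E_x:x\in\mathcal A\}$ on a finite-dimensional system and a state $\rho$. The sum of the maps preserves trace and fixes $\rho$. The word $x_1\dots x_t$ has probability $\operatorname{tr}\mathcal E_{x_t}\cdots\mathcal E_{x_1}(\rho)$.

We restrict the system to the support of $\rho$. The Rényi memory is
$$S_\alpha=\frac{1}{1-\alpha}\log\operatorname{tr}\rho^\alpha ,$$
which is nonincreasing in $\alpha$. Its limits are the number of qubits $S_0=\log\operatorname{rank}\rho$, the von Neumann entropy $S_1$, and the min-memory $S_\infty=-\log\lambda$, where $\lambda$ is the largest eigenvalue of $\rho$. We write $C^{(\alpha)}$ for the infimum of $S_\alpha$ over all generators of a process.

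A *pure-state model*, in the sense of Ref. [1], is a generator with one Kraus operator per symbol and a finite set of pure states that these operators map into itself.

Our processes are stationary, irreducible, first-order Markov chains. If $\pi$ is the stationary distribution, set
$$P(x,y)=\Pr(y\mid x)/\pi_y .$$
The symbol $\mathbb E$ averages over independent $x,y\sim\pi$. Averaging $P$ over either argument gives 1.

A *kernel* is a function $g:\mathcal A\times\mathcal A\to\mathcal H_-\otimes\mathcal H_+$, where $\mathcal H_\pm$ are finite-dimensional ancillas. It defines the vector
$$\Psi_g=\sum_{x,y}\sqrt{\pi_x\pi_y}\,|x\rangle|y\rangle\,g(x,y).$$
Split this between the past side $(x,\mathcal H_-)$ and the future side $(y,\mathcal H_+)$. Let $\operatorname{rank}g$ be its Schmidt rank and $\|g\|_p$ the $\ell_p$ norm of its Schmidt coefficients. With $|g(x,y)|$ the pointwise norm, $\|g\|_2^2=\mathbb E|g|^2$.

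For scalar $g$, these are the rank and Schatten norms of the matrix $\sqrt{\pi_x\pi_y}\,g(x,y)$. Rank is subadditive under sums and submultiplicative under pointwise tensor products. Hölder's inequality gives
$$\|g\|_p\le(\operatorname{rank}g)^{1/p-1/2}\|g\|_2\quad(1\le p\le2),\tag{1}$$
and $|\mathbb E[gh]|\le\|g\|_p\|h\|_q$ for scalar kernels when $1/p+1/q=1$.

**Definition 2 (Amplitude).** An *amplitude* of the chain is a kernel with $|g|^2=P$.

The next two lemmas pass between kernels and generators. The first is the standard purification construction [4, 6].

**Lemma 1 (From amplitudes to generators).** *Each amplitude $g$ gives a generator whose eigenvalues are the squared Schmidt coefficients of $\Psi_g$. If $g$ is scalar, this generator is a pure-state model.*

*Proof.* Let $\rho$ be the reduced state of $\Psi_g$ on the future side, and let $\rho_x$ be that state conditioned on $x$. Let $E_y$ be the compression of $|y\rangle\langle y|\otimes I$ to the support of $\rho$. Then $\rho=\sum_x\pi_x\rho_x$ and $\operatorname{tr}E_y\rho_x=\Pr(y\mid x)$. So the maps $\mathcal E_y(\sigma)=\operatorname{tr}(E_y\sigma)\rho_y$ generate the chain, with stationary state $\rho$. For scalar $g$, both $E_y$ and $\rho_y$ have rank one, and $\mathcal E_y$ has a single Kraus operator. $\square$

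The amplitude $\sqrt P$ gives the $q$-machine, which we denote $\mathbf Q$.

In the other direction, any generator of the chain has conditional states $\rho_x=\mathcal E_x(\rho)/\pi_x$ and normalized effects $F_y=\mathcal E_y^\dagger(I)/\pi_y$. These satisfy
$$\mathbb E\rho_x=\rho,\qquad\mathbb EF_y=I,\qquad\operatorname{tr}\rho_xF_y=P(x,y).\tag{2}$$

**Lemma 2 (From generators to dominated kernels).** *For any generator of the chain, there are a scalar kernel $G$ and functions $0\le a,b\le\lambda^{-1/2}$ with $\mathbb Ea^2=\mathbb Eb^2=1$, such that:*

1. *$\mathbb EG=\sqrt\lambda$;*
2. *$|G(x,y)|\le a(x)\sqrt{P(x,y)}\,b(y)$;*
3. *$\operatorname{rank}G\le\operatorname{rank}\rho$, and $\|G\|_{2\alpha}\le\lambda^{-1}(\operatorname{tr}\rho^\alpha)^{1/(2\alpha)}$ for $\alpha\ge1/2$.*

*Proof.* Let $\phi$ be a unit eigenvector of $\rho$ for $\lambda$. Define
$$G=\lambda^{-1/2}\langle\phi|\rho_xF_y|\phi\rangle,\qquad a=\lambda^{-1/2}|\rho_x^{1/2}\phi|,\qquad b=|F_y^{1/2}\phi| .$$
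Equation (2) gives Item 1 and the normalizations. The bounds on $a$ and $b$ follow from $\rho_x\le I$ and $\lambda b^2\le\operatorname{tr}\rho F_y=1$. Item 2 holds because $\rho_x^{1/2}F_y^{1/2}$ has Hilbert–Schmidt norm $\sqrt P$.

The matrix of $G$ is $\lambda^{-1/2}U^\dagger V$, where $U$ has columns $\sqrt{\pi_x}\rho_x\phi$ and $V$ has columns $\sqrt{\pi_y}F_y\phi$. We have
$$UU^\dagger\le\mathbb E\rho_x^2\le\rho,\qquad VV^\dagger\le\mathbb E[b^2F_y]\le\lambda^{-1}I .$$
Hence the $i$th singular value of $G$ is at most $\lambda^{-1}\sqrt{\lambda_i}$, where $\lambda_i$ is the $i$th largest eigenvalue of $\rho$. This proves Item 3. $\square$

## III. Compromise above order one

We first record a range in which a compromise does exist. The observation is elementary; Ref. [12] compares canonical and optimal purifications in a related way.

**Proposition 1.** *For a Markov chain and any $\alpha>1$, $S_\alpha(\mathbf Q)\le\frac{\alpha}{\alpha-1}C^{(\alpha)}$.*

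*Proof.* For any generator $\mathbf M$, Lemma 2 gives
$$\sqrt\lambda\le\mathbb E[a\sqrt P\,b]\le\|\sqrt P\|_\infty=2^{-S_\infty(\mathbf Q)/2}.$$
Thus $S_\infty(\mathbf Q)\le S_\infty(\mathbf M)\le S_\alpha(\mathbf M)$. Also $S_\alpha\le\frac{\alpha}{\alpha-1}S_\infty$ for every state, since $\operatorname{tr}\rho^\alpha\ge\lambda^\alpha$. $\square$

One model is therefore within a constant factor of optimal at each order above one. We now show that this guarantee cannot be extended to include an order below one.

## IV. Exponential cost of compromise

**Definition 3 (Relay Process).** Fix integers $k\ge4$ and $\mu\ge1$, and put $\ell=\mu k$. A symbol is a string in $\{1,\dots,k\}^\ell$. To produce the next symbol, choose a position uniformly, keep its letter, and redraw all other letters independently and uniformly.

The stationary distribution is uniform. Let $N(x,y)$ count the positions where $x$ and $y$ agree, and set $u=N/\ell$. Then
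$$P=ku=N/\mu .$$
Under $\mathbb E$, the count $N$ is binomial with mean $\mu$. We write $m=k\ell$ and $n=\log m$.

There are two ways to save memory here. A generator can store only the position and letter to be kept, which takes $n$ bits. Or it can exploit the fact that, for large $\mu$, $P$ is close to 1 on nearly all pairs, so that successive symbols are almost independent. The second approach has a hidden cost. Pairs with $N=0$ are extremely rare, but an exact generator must never emit one, and excluding them amounts to searching for an agreement.

To measure that cost, we need a version of Bernstein's inequality in which a growth bound replaces the degree.

**Lemma 3 (Derivative bound).** *Let $H$ be a polynomial with $|H|\le1$ on $[-1,1]$ and $|H|\le e^L$ on the unit disk, where $L\ge1$. Then $|H^{(j)}(s)|\le3\,j!\,(4L)^j$ for real $|s|\le1/2$.*

*Proof.* On the upper half disk, consider the harmonic function
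$$w(z)=\frac2\pi\arg\frac{1+z}{1-z}=\frac2\pi\arctan\frac{2\operatorname{Im}z}{1-|z|^2}.$$
It equals 0 on the diameter and 1 on the arc, so the two-constants theorem gives $\ln|H|\le Lw$. The lower half disk is symmetric. Hence $|H(z)|\le e^{3L|\operatorname{Im}z|}$ for $|z|\le3/4$. Apply Cauchy's estimate on the circle of radius $1/(4L)$ about $s$, and use $e^{3/4}<3$. $\square$

We test kernels against the following distributions. Under $\mathbb E_r$, the string $x$ is uniform. Independently at each position, $y_i=x_i$ with probability $r$, and otherwise $y_i$ is uniform on the other letters. Both marginals are uniform, and $\mathbb E_{1/k}=\mathbb E$.

The density $T_r(x,y)$ with respect to $\mathbb E$ is a polynomial in $r$. So $\mathbb E_rG=\mathbb E[GT_r]$ makes sense for complex $r$. The matrix of $T_r$ is the $\ell$th tensor power of a normal matrix with eigenvalues $1$ and $z=(kr-1)/(k-1)$, the latter repeated $k-1$ times. Therefore
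$$\|T_r\|_q^q\le e^{m|z|^q}\quad(q<\infty),\qquad\|T_r\|_\infty=1\ \text{ if }|z|\le1.\tag{3}$$

We can now state the main result. Its parameter $\gamma$ is the Rényi order at which the two strategies part ways.

**Theorem 1 (Exponential trade-off).** *Fix $\gamma\in(1/2,1)$. Consider the Relay Process with $\mu=\lceil k^\theta\rceil$, where $\theta=2(1-\gamma)/(2\gamma-1)$, and let $k\to\infty$.*

1. *There is a generator with $S_0\le n$.*
2. *There is a generator with $S_0=O(\sqrt k\,n^3)$ and $S_\beta\to0$ for every fixed $\beta>\gamma$.*
3. *For $\alpha\in[0,1]$ and $\bar\alpha=\max\{\alpha,1/2\}$, every generator satisfies*
$$S_\infty+2\log(1+2S_\alpha)\ \ge\ \log k-\Big(1-\frac1{2\bar\alpha}\Big)n-10 .\tag{4}$$

*The right side of (4) equals $\big(\frac1{2\bar\alpha}-\frac1{2\gamma}\big)n-10-o(1)$.*

*Proof.* Since $m=\mu k^2$, the choice of $\theta$ gives
$$k=(1+o(1))\,m^{1-1/(2\gamma)},\qquad\mu=(1+o(1))\,m^{1/\gamma-1}.\tag{5}$$
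This proves the last sentence.

For Item 1, define kernels with values in $\mathcal H_+=\mathbb C^\ell$ by
$$v=\ell^{-1/2}\sum_i\mathbf 1[x_i=y_i]\,|i\rangle,\qquad v'=\ell^{-1/2}\sum_i\mathbf 1[x_i\ne y_i]\,|i\rangle .$$
Both have rank at most $m$. They satisfy $|v|^2=u$ and $|v'|^2=1-u$. Apply Lemma 1 to the amplitude $\sqrt k\,v$.

Item 2 is proved in Appendix A.

For Item 3, monotonicity of $S_\alpha$ lets us assume $\alpha\ge1/2$. Put
$$\frac1q=1-\frac1{2\alpha},\qquad L=1+2S_\alpha,\qquad r_0=\tfrac14m^{-1/q}.$$
Since $\log576<10$, it suffices to prove
$$\lambda\le\frac{144L^2}{kr_0}.\tag{6}$$
This is trivial if $kr_0<1$, so assume $kr_0\ge1$. Take $G$ from Lemma 2, and set $\Phi(r)=\mathbb E_rG$.

For real $r\in[0,1]$, the conditional mean of $P$ given $x$ is $kr$. Cauchy–Schwarz then yields
$$|\Phi(r)|\le\big(\mathbb E_r[a^2P]\big)^{1/2}\big(\mathbb E_rb^2\big)^{1/2}=\sqrt{kr}.$$
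In particular, $\Phi(0)=0$.

For complex $|r|\le r_0$, we have $|z|\le2kr_0/(k-1)\le4r_0$. So Eq. (3) gives $\|T_r\|_q\le e$. Lemma 2 gives
$$\|G\|_{2\alpha}\le2^{S_\infty+S_\alpha/2}\le e^{2S_\alpha}.$$
Hence $|\Phi(r)|\le e^L$ on this disk.

It follows that
$$H(s)=\frac{\Phi(r_0s^2)}{s\sqrt{kr_0}}$$
is an odd polynomial, bounded by 1 on $[-1,1]$ and by $e^L$ on the unit circle. By Lemma 3, $|H(s)|\le12L|s|$ for real $|s|\le1/2$. The same bound is trivial for $1/2<|s|\le1$. At $s=(kr_0)^{-1/2}$, we have $H(s)=\Phi(1/k)=\sqrt\lambda$. This proves (6). $\square$

**Corollary 1 (No approximate strong minimum).** *Let $0\le\alpha<\beta\le\infty$, with $\alpha<1$ and $\beta>1/2$. There are $c>0$ and a sequence of Markov chains, with $n\to\infty$, such that $C^{(\alpha)}\le n$ and $C^{(\beta)}\to0$, while every generator has*
$$S_\beta\ge cn\qquad\text{or}\qquad S_\alpha\ge2^{cn}.$$

*Proof.* Choose $\gamma$ with $\bar\alpha<\gamma<\min\{\beta,1\}$, and put $c=\frac14\big(\frac1{2\bar\alpha}-\frac1{2\gamma}\big)$. Apply Theorem 1 for large $k$, using $S_\beta\ge S_\infty$. $\square$

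For a concrete case, take $\gamma=0.99$ and $\alpha=0$. The right side of (4) exceeds $0.49n$ for large $k$. So $S_1<n/5$ forces $S_0\ge2^{n/7}$, as stated in the abstract.

At $\alpha=0$, inequality (4) describes the whole trade-off between qubits and min-memory, up to an additive $O(\log n)$.

**Proposition 2 (Attaining the trade-off).** *In the setting of Theorem 1, let $k$ be large and let $\Delta\le\sqrt k/2$ be a positive odd integer. There is a generator with $S_0=O(\Delta n)$ and $S_\infty\le\log k-2\log\Delta+4$.*

*Proof.* The function $Y(s)=\sin(\Delta\arcsin s)$ is an odd polynomial of degree $\Delta$. It satisfies $1-Y(\sqrt u)^2=(1-u)B(u)^2$ for a polynomial $B$ of degree less than $\Delta$. Thus $f(u)=\sqrt{ku}\,Y(\sqrt u)$ is a polynomial, and
$$g=f(u)\ \oplus\ \sqrt k\,B(u)\,v\otimes v'$$
is an amplitude, with the direct sum taken in $\mathcal H_+$. Since $\operatorname{rank}u\le m$, we have $\log\operatorname{rank}g=O(\Delta n)$.

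For $1/(2k)\le u\le2/k$, the angle $\Delta\arcsin\sqrt u$ is at most $\pi/2$, and so $f(u)\ge\Delta/(\pi\sqrt k)$. By Chernoff's bound, the other values of $u$ have probability at most $2e^{-\mu/8}$. On them, $|f|\le\sqrt k$. Therefore $\sqrt\lambda=\|g\|_\infty\ge\mathbb Ef\ge\Delta/(4\sqrt k)$ for large $k$. $\square$

The polynomial $Y$ is the success amplitude of Grover search. Its quadratic speedup accounts for the factor 2 in (4).

## V. Sufficiency of exponential memory

Could the conflict be worse still, with the required dimension growing without bound while $C^{(0)}$ stays fixed? For Markov chains and von Neumann entropy, it cannot.

**Theorem 2 (Exponential compromise).** *Suppose a Markov chain has a generator of dimension at most $d$, where $d\ge2$. For every $\varepsilon\in(0,1]$, it has a generator with*
$$S_1\le C^{(1)}+\varepsilon,\qquad S_0=O\big(d^2\log(d/\varepsilon)\big).$$
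*The implied constant is absolute.*

The idea is to run a low-entropy generator on a coarse-grained alphabet, and then use the small generator to restore exactness.

*Proof.* Let $\rho_x,F_y$ belong to the small generator, as in (2). Regard $\omega(x,y)=F_y^{1/2}\rho_x^{1/2}$ as a vector in a future-side ancilla of dimension at most $d^2$. Then $|\omega|^2=P$, and
$$\mathbb E_y|\omega(x,y)-\omega(\tilde x,y)|^2=\|\rho_x^{1/2}-\rho_{\tilde x}^{1/2}\|_{\rm HS}^2 .$$

*Coarse-graining.* Fix $\delta\in(0,1/64]$, and put $K=(5/\delta)^{d^2}$. The unit ball of a real normed space of dimension at most $d^2$ can be partitioned into at most $K$ sets of diameter at most $\delta$. We use this twice.

- Partition $\mathcal A$ into at most $K$ input cells $X$, on each of which $\rho_x^{1/2}$ has Hilbert–Schmidt diameter at most $\delta$.
- The functions $P(\cdot,y)$ are unit vectors of $L^1(\pi)$ spanning at most $d^2$ dimensions. Partition $\mathcal A$ into at most $K$ output cells $O$, on each of which they have diameter at most $\delta$.

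Let $\bar P$ be the average of $P$ over each block $X\times O$. Within an input cell, Cauchy–Schwarz gives $\mathbb E_y|P(x,y)-P(\tilde x,y)|\le2\delta$. Hence
$$\mathbb E\big(\sqrt P-\sqrt{\bar P}\big)^2\le\mathbb E|P-\bar P|\le3\delta .\tag{7}$$

*A low-entropy reference.* Choose a generator with $S_1\le C^{(1)}+\varepsilon/2$. Let $\sigma_X$ be the average of its conditional states over $X$, and let $E_O$ be its effect for emitting a symbol in $O$. Then $\operatorname{tr}\sigma_XE_O=\pi(O)\bar P(X,O)$.

Consider the states that are diagonal in a fixed eigenbasis of $\sigma_X$ and give these same probabilities. They form a polytope whose vertices have rank at most $K$. By concavity of entropy, we can choose one vertex $\sigma'_X$ for each $X$ so that $\sigma'=\sum_X\pi(X)\sigma'_X$ has entropy at most $C^{(1)}+\varepsilon/2$.

For $x\in X$ and $y\in O$, define
$$\bar g(x,y)=\pi(O)^{-1/2}E_O^{1/2}(\sigma'_X)^{1/2},$$
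with the row index on the future side and the column index on the past side. Then $|\bar g|^2=\bar P$. Since $\sum_OE_O=I$, the squared Schmidt coefficients of $\bar g$ are the eigenvalues of $\sigma'$. For fixed $X$, the past ancilla is confined to a subspace $\mathcal K_X$ of dimension at most $K$.

Write $\bar g=\sqrt{\bar P}\,h(X,y)$, where $h$ is a unit vector whose past ancilla lies in $\mathcal K_X$.

*Restoring exactness.* Pick a representative $x_X$ of each input cell and a fixed unit vector $e_0$. Choose unitaries $V(X,y)$ with
$$V(X,y)\,\omega(x_X,y)=\sqrt{P(x_X,y)}\,e_0 .$$
For $x\in X$, set
$$g(x,y)=h(X,y)\otimes V(X,y)\,\omega(x,y).$$
This is an amplitude of the original chain. Pointwise,
$$|g-\bar g\otimes e_0|\le2|\omega(x,y)-\omega(x_X,y)|+\big|\sqrt P-\sqrt{\bar P}\big| .$$
With (7), this gives $\|g-\bar g\otimes e_0\|_2\le4\sqrt\delta$.

Within a cell, the dependence on $x$ enters only through the entries of $\rho_x^{1/2}$ and the constant function. So the past-side reduced states of both kernels lie in a common subspace of dimension $D\le K^2(d^2+1)$. Their trace distance is at most $t=4\sqrt\delta\le1/2$.

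The Fannes–Audenaert inequality [13] bounds their entropy difference by $t\log D+h_2(t)$, where $h_2$ is the binary entropy. This is at most $\varepsilon/2$ when $\delta=c(\varepsilon/d^2)^4$, for a small absolute constant $c$. Then $\log D=O(d^2\log(d/\varepsilon))$, and Lemma 1 finishes the proof. $\square$

Among Markov chains with an $n$-qubit generator, consider the worst-case number of qubits needed to come within one bit of $C^{(1)}$. Theorem 1, with $\gamma$ approaching 1, and Theorem 2 place it between $2^{(1/4-o(1))n}$ and $2^{(2+o(1))n}$.

## VI. Cost of compromise for pure-state models

The generators constructed for Theorem 1 discard an ancilla at each step. One might suspect that the conflict depends on this freedom, which the pure-state models of Ref. [1] lack. The next result shows that it does not.

**Theorem 3 (Pure-state trade-off).** *There are Markov chains indexed by $k\to\infty$, and numbers $n=\Theta(\log k\,\log\log k)$, with these properties:*

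1. *There is a pure-state model with $S_0\le n$.*
2. *There is a pure-state model with $S_1\to0$.*
3. *Every generator satisfies $S_\infty+2\log(S_0+n)\ge\frac23\log k-O(1)$.*

*In particular, for some $c>0$ and all large $k$, every generator has $S_1\ge cn/\log n$ or $S_0\ge2^{cn/\log n}$.*

The construction starts from a low-rank real amplitude that is close to $\pm1$ on most pairs. Removing its signs leaves an almost constant amplitude, which has almost no entropy. A small perturbation adds rare zeros, and these prevent any small generator from removing the signs. Appendix B gives the proof.

## VII. Concluding remarks

Weak optimization can be far more costly than the three-state examples suggest. For Markov chains, we showed that:

1. Above order one, the $q$-machine is within a factor $\alpha/(\alpha-1)$ of optimal.
2. Any two orders $\alpha<\beta$ with $\alpha<1$ and $\beta>1/2$ can be exponentially incompatible.
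3. For dimension against von Neumann entropy, exponential is the correct worst-case scale. A nearly exponential conflict already occurs among pure-state models.

The values $C^{(0)}$ and $C^{(1)}$ thus need not describe, even roughly, any single device. In the Relay Process, the least upper bound of the generators' Lorenz curves starts at $1-o(1)$ and reaches 1 within $2^n$ steps. Yet the curve of every generator with $\operatorname{poly}(n)$ qubits starts at $2^{-\Omega(n)}$.

Our examples have alphabets of size doubly exponential in $\log k$. Large alphabets are unavoidable: the vertex argument of Theorem 2, applied without coarse-graining, matches the entropy of any generator in dimension $|\mathcal A|^2$.

Several cases remain open. We have not settled the pairs $\alpha<\beta\le1/2$, or the pairs $\alpha=1<\beta$. The best exponent in the dimension–entropy trade-off lies between $1/4$ and $2$. Finally, Theorem 2 uses the Markov property. We do not know whether the cost of compromise stays bounded in terms of $C^{(0)}$ for processes with longer memory.

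## Appendix A: A low-entropy generator of the Relay Process

Here, we prove Item 2 of Theorem 1. We use three published facts about real polynomials.

- **Sign approximation** [14, Lemma 25]. For $\delta>0$ and $\varepsilon\in(0,1/2)$, there is an odd polynomial $Y$ of degree $O(\delta^{-1}\ln(1/\varepsilon))$ with $|Y|\le1$ on $[-2,2]$ and $|Y(s)-1|\le\varepsilon$ on $[\delta,2]$.
- **Markov–Lukács** [15, Theorem 1.21.1]. A polynomial of degree $2j+1$ that is nonnegative on $[0,4]$ equals $uB_1(u)^2+(4-u)B_2(u)^2$, where $B_1,B_2$ have degree at most $j$.
- **Markov and Bernstein** [16]. For degree at most $\Delta$, we have $\max_{[0,1]}|f'|\le2\Delta^2\max_{[0,1]}|f|$ and $\max_{[-1,1]}|f'|\le\Delta\max_{[-2,2]}|f|$.

**The amplitude.** Choose $Y$ with $\delta=(2k)^{-1/2}$ and $\varepsilon=e^{-\ln^2k}$. Its degree is at most some $\Delta$ with $\sqrt k\le\Delta=O(\sqrt k\ln^2k)$.

The polynomial $W(u)=1-Y(\sqrt u)^2$ has odd degree and takes values in $[0,1]$ on $[0,4]$. Write $W=uB_1^2+(4-u)B_2^2$, and define
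$$f_0=\sqrt{ku}\,Y(\sqrt u),\qquad f_1=uB_1,\qquad f_2=B_2 .$$
These are polynomials in $u$ of degree at most $\Delta$, and
$$ku=f_0^2+kf_1^2+ku(4-u)f_2^2 .$$
The kernel $w=v\otimes(\sqrt3\oplus v')$ has rank at most $2m^2$, and $|w|^2=u(4-u)\le4$. Therefore
$$g=f_0\oplus\sqrt k\,f_1\oplus\sqrt k\,f_2w$$
is an amplitude, with $\log\operatorname{rank}g=O(\Delta n)=O(\sqrt k\,n^3)$.

By monotonicity, it suffices to treat $\beta\in(\gamma,1)$. Put $p=2\beta$ and $\kappa=1/p-1/2$. Since $\operatorname{tr}\rho^\beta=\|g\|_p^p$, we must show that $\|g\|_p\le1+o(1)$.

**Taylor expansion.** On $[0,1]$, we have $f_1^2,f_2^2\le W\le1$. With $s=\sqrt u$, Bernstein's inequality gives
$$|f_0'(u)|=\tfrac{\sqrt k}2\,\big|Y(s)/s+Y'(s)\big|\le\sqrt k\,\Delta\le\Delta^2 .$$
Also $|f_0(1/k)|\le1$. Markov's inequality now gives
$$|f_i^{(j)}(1/k)|\le(2\Delta^2)^j\qquad(i=0,1,2;\ j\ge0).$$

Write $u-1/k=Z/(k\sqrt\mu)$, where $Z=(N-\mu)/\sqrt\mu$. This kernel has rank at most $m$. The binomial moment generating function gives $\mathbb E\cosh Z\le e$. Hence $\mathbb EZ^{2j}\le e\,(2j)!$, and $\|Z^j\|_2/j!\le2\cdot2^j$.

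So the $j$th Taylor term of each $f_i$ about $1/k$ has rank at most $m^j$ and 2-norm at most $2\zeta^j$, where
$$\zeta=\frac{4\Delta^2}{k\sqrt\mu}=O\big(\mu^{-1/2}\ln^4k\big).$$
By (1), its $p$-norm is at most $2\xi^j$, where $\xi=\zeta m^\kappa$. Equation (5) gives
$$\xi=O(\ln^4k)\,m^{1/(2\beta)-1/(2\gamma)}\le m^{-c}$$
for some $c>0$ and all large $k$. The constant term of $f_0$ has modulus at most 1, so
$$\|f_0\|_p\le1+2\sum_{j\ge1}\xi^j=1+o(1).$$

**The other two summands.** For $i=1,2$, Chernoff's bound gives
$$\|f_i\|_2^2\le\mathbb EW\le2\varepsilon+\Pr[N<\mu/2]\le2\varepsilon+e^{-\mu/8}.$$
This is smaller than every fixed power of $1/k$.

Fix an integer $J$. The Taylor terms through order $J$ have total rank at most $2m^J$. Their sum has 2-norm at most $\|f_i\|_2+4\zeta^{J+1}$. Multiplication by $w$ increases ranks by a factor of at most $2m^2$, and 2-norms by a factor of at most 2. Apply (1) to this initial sum, and separately to each later term. We obtain
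$$\|f_1\|_p+\|f_2w\|_p=O(m^{2\kappa})\Big(m^{J\kappa}\big(\|f_1\|_2+\|f_2\|_2\big)+\xi^{J+1}\Big).$$
For a sufficiently large fixed $J$, this is $o(k^{-1/2})$. The triangle inequality gives $\|g\|_p\le1+o(1)$. $\square$

## Appendix B: Proof of the pure-state trade-off

**The chain.** We again use strings $x,y\in\{1,\dots,k\}^\ell$ and their agreement count $N$, but now $\ell=\lfloor k\ln2\rfloor$. Equation (3) still holds, with $m=k\ell$.

Let $\chi(N)=1$ if $N=0$, and $\chi(N)=-1$ otherwise. Then $\mathbb E\chi=O(1/k)$. Truncated inclusion–exclusion gives the polynomial
$$\chi_R(N)=2\prod_{i=1}^R(1-N/i)-1 .$$
It equals $\chi$ for $N\le R$. For $N>R$, it differs from $\chi$ by $2\binom{N-1}R\le2^N$ in modulus. Since $\Pr[N=j]\le1/j!$,
$$\|\chi_R-\chi\|_2^2\le e^4\,4^R/R!\,.\tag{8}$$

Take $R=\lceil\ln\ln k\rceil$ and $f=\chi_R-\mathbb E\chi_R$. Then $\mathbb Ef=0$ and $|f|\le K:=6k^R$. By (8), $\|f-\chi\|_2$ is smaller than every fixed power of $1/\log k$.

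Put $\Lambda=kK^2$ and $\nu=k^2\Lambda^2$. A symbol of our chain is a pair $(x,x')$ with $x'\in\{\pm1\}^\nu$. Define
$$\tau=\frac\Lambda\nu\sum_{i=1}^\nu x_i'y_i',\qquad\psi=f(N)+\tau,\qquad P=\frac{\psi^2}{\|\psi\|_2^2},$$
where norms and averages use the uniform distribution. Note that $\|\tau\|_2=1/k$, $|\psi|\le2\Lambda$, and $\|\psi\|_2\to1$.

The kernel $\psi$ is symmetric, and all its rows have the same distribution of entries. So $P$ defines a Markov chain with uniform stationary distribution. For large $k$, more than half the entries of each row are nonzero, because $\|\psi-\chi\|_2\to0$. The chain is therefore irreducible.

**The small model.** The scalar amplitude $\psi/\|\psi\|_2$ has rank at most $(R+1)m^R+\nu$. Let $n$ be the logarithm of this number. Then $n=\Theta(R\log k)$, and Lemma 1 proves Item 1.

**The low-entropy model.** The kernel $\chi\psi/\|\psi\|_2$ is also a scalar amplitude. Let $\delta_D$ be the total weight of its model's eigenvalues beyond the largest $D$. By the Eckart–Young theorem, $\delta_D$ is its squared distance from the kernels of rank at most $D$. We make three estimates.

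- Since $\|\chi\psi-1\|_2=\|\psi-\chi\|_2$, the weight $\delta_1$ is smaller than every fixed power of $1/\log k$.
- Take $R'=\lceil\ln^2k\rceil$. The kernel $\chi_{R'}\psi$ has rank at most some $D_1$ with $\log D_1=O(\log^3k)$. By (8) and $|\psi|\le2\Lambda$, the weight $\delta_{D_1}$ is smaller than every fixed power of $1/k$.
- The full rank $D_2$ is at most $k^\ell2^n$, so $\log D_2=O(k\log k)$.

Split the spectrum into the corresponding three groups. Their weights tend to $(1,0,0)$, so
$$S_1\le o(1)+\delta_1\log D_1+\delta_{D_1}\log D_2\to0 .$$
This proves Item 2.

**The lower bound.** Take any generator, of dimension $D$. Multiply the kernel of Lemma 2 by $\lambda\|\psi\|_2$. This gives a scalar kernel $G$ with
$$|G|\le|\psi|,\qquad\operatorname{rank}G\le D,\qquad\mathbb EG=\|\psi\|_2\,\lambda^{3/2}.$$
Put $L=1+\ln(D\nu)$. We will prove that $|\mathbb EG|=O(L^3/k)$. Since $L=O(S_0+n)$, Item 3 follows on taking logarithms.

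*Step 1: the zeros force $G$ to contain the factor $f$.* Fix $x,y$, and let $\mathbb E'$ average over uniform $x',y'$. Define
$$\Phi(z)=\mathbb E'\Big[G\prod_i(1+zx_i'y_i')\Big].$$
As a kernel in $x',y'$, the function $G$ has trace norm at most $2\Lambda\sqrt D$. The product has operator norm 1 for $|z|\le1$. Hence $|\Phi|\le2\Lambda e^L$ on the unit disk.

For real $z\in[-1,1]$, the product is a probability density. Under it, $\tau$ has mean $\Lambda z$ and variance at most $k^{-2}$. Thus
$$|\Phi(z)|\le2\Lambda,\qquad|\Phi(z)|\le|f+\Lambda z|+1/k .$$
Lemma 3, applied to $\Phi/(2\Lambda)$, gives $|\Phi'|\le24\Lambda L$ and $|\Phi''|\le192\Lambda L^2$ on $[-1/2,1/2]$.

Set $\Gamma(x,y)=\Phi'(0)/\Lambda$. Taylor's theorem at the point $z=-f/\Lambda$ yields
$$|\Phi(0)-f\,\Gamma|\le\frac1k+\frac{96L^2K^2}\Lambda\le\frac{97L^2}k .$$
Averaging over $x,y$ gives
$$|\mathbb EG|\le|\mathbb E[f\Gamma]|+97L^2/k .\tag{9}$$
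Here $|\Gamma|\le24L$. Also $\operatorname{rank}\Gamma\le D\nu$, since $\Phi'(0)=\sum_i\mathbb E'[Gx_i'y_i']$ is a sum of $\nu$ kernels of rank at most $D$.

*Step 2: a bounded low-rank kernel cannot correlate with $f$.* Let $h(N)=\mathbb E[\Gamma\mid N]/(24L)$, so that $|h|\le1$. Let $d_j$ be the $j$th forward difference of $h$ at 0. Since $T_r$ depends only on $N$,
$$\Theta(r):=\frac{\mathbb E_r\Gamma}{24L}=\sum_{j=0}^\ell\binom\ell jd_j\,r^j .$$
We have $|\Theta|\le1$ on $[0,1]$. For complex $|r|\le1/4$, Eqs. (1) and (3) give $|\Theta(r)|\le\sqrt{D\nu}\le e^L$.

Applying Lemma 3 to $\Theta(s^2/4)$ at $s=0$ gives $\binom\ell j|d_j|\le3(64L^2)^j$. Now use Newton's formula $h(N)=\sum_j\binom Njd_j$, together with $\binom Nj/\binom\ell j\le(N/\ell)^j$. If $64L^2N/\ell\le1/2$, then
$$|h(N)-h(0)|\le3\sum_{j\ge1}\Big(\frac{64L^2N}\ell\Big)^j\le\frac{384L^2N}\ell .$$
Otherwise the final bound holds trivially, because $|h|\le1$.

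Finally, $\mathbb Ef=0$, while $\|f\|_2$ and $\|N\|_2$ are $O(1)$. Therefore
$$|\mathbb E[f\Gamma]|=24L\,\big|\mathbb E\big[f\cdot(h(N)-h(0))\big]\big|=O(L^3/k).$$
Together with (9), this proves Item 3. The last assertion of Theorem 3 follows from $\log k=\Theta(n/\log n)$ and $S_1\ge S_\infty$. $\square$
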